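\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Update the binwidth, not the exploration probability: Minimax Optimal Greedy Allocation for Delayed Nonparametric Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized allocation strategies for nonparametric contextual bandits are tuned through an exploration probability and a binwidth. Arya and Yang asked how the exploration probability should be updated when rewards are delayed. We show that with a histogram of fixed binwidth, every way of updating it misses the minimax regret by a polynomial factor. In contrast, if the binwidth cycles through three nearby values, the exploration probability can be set to zero after initialization. The resulting greedy strategy is minimax optimal up to logarithmic factors, although each of its three histograms, used alone, has nearly linear regret. The same optimality holds for one fixed Nadaraya--Watson estimator that pools two crossing partitions. With bins cut at sample quantiles, the results cover every covariate distribution, every H\"older exponent up to one and every margin exponent. Delays may be unbounded or infinite, and their length enters the regret additively.
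\end{abstract}

\section{Introduction}

In a contextual bandit problem, a physician sees the covariates of a patient, chooses a treatment, and learns the outcome some time later, if at all. The simplest rule fits a regression for each treatment and picks the largest prediction. Its weakness is that a good treatment with unlucky early outcomes may never be tried again. Yang and Zhu (2002) therefore gave each apparently inferior arm a probability $\pi_n$ in round $n$. Under delays, Arya and Yang (2020b) compared two versions of this strategy. The first, $\eta_1$, advances $\{\pi_n\}$ in every round. The second, $\eta_2$, advances it only when a reward arrives. They proved that both are consistent, found that neither dominates, and left open both a finite-time analysis and a better rule for updating the tuning sequences.

The underlying question is whether a plug-in strategy of this kind can be tuned to be optimal. We show that it can, and that the sequence to update is the binwidth. A greedy histogram strategy whose binwidth cycles through three values attains the minimax regret up to logarithmic factors. It uses no confidence bounds, no elimination of arms and no random exploration. With a fixed binwidth, no exploration sequence achieves this, whichever way it is advanced.

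The reason is that the estimation errors of a neglected arm cannot be negative in all of many small bins. Their total is nearly zero, while individually they are not. The arm is pulled wherever its error is positive, but these pulls concentrate on fewer and fewer bins. Meanwhile its total error over a larger bin performs a random walk. Whenever that walk is high, the larger binwidth spreads the pulls out again. Together the two effects keep the best arm supplied with data.

\section{Setup and related literature}

There are $\ell\ge2$ arms and $N\ge2$ rounds. The covariates $X_1,X_2,\dots$ are independent with law $P_X$ on $[0,1]^d$. In round $n$ the strategy sees $X_n$ and pulls an arm $I_n$, whose reward is
\[
Y_n=f_{I_n}(X_n)+\epsilon_n .
\]
The reward has a delay $d_n\in\{0,1,\dots,\infty\}$ and arrives, with its index, at the end of round $n+d_n$. Let $\tau_n$ be the number of rewards that have arrived by the end of round $n$. With $f^*=\max_if_i$, the regret is
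\[
\Reg_N=\sum_{n=1}^N\{f^*(X_n)-f_{I_n}(X_n)\}.
\]

Without delays, Qian and Yang (2016a) bound the regret of randomized allocation by $N^{1-\beta/(3\beta+d)}$, up to logarithms, for $\beta$-H\"older mean rewards. The minimax exponent has $2\beta+d$ in place of $3\beta+d$. It has been reached with confidence bounds (Rigollet and Zeevi, 2010) and with elimination (Perchet and Rigollet, 2013; Qian and Yang, 2016b), including in batches (Jiang and Ma, 2024). For delayed rewards, Arya and Yang (2020a,b) prove strong consistency of randomized allocation. Without covariates, additive delay costs appear in Joulani et al.\ (2013), and bounds in terms of a delay quantile in Lancewicki et al.\ (2021).

Greedy rules are known to succeed in linear models with sufficiently diverse covariates (Kannan et al., 2018; Bastani et al., 2021). They also do well with very many arms, where some good arms survive by luck (Bayati et al., 2020). Our small bins play a similar role. On the other hand, Slivkins et al.\ (2025) show that greedy least squares fails on almost all instances of a discretized Lipschitz contextual model. The idea of exploring through the variability of an estimator underlies subsampling (Baransi et al., 2014), ensemble sampling (Lu and Van Roy, 2017) and regularization-induced exploration (Li et al., 2026). Our estimators are ordinary local averages, which neither perturb the rewards nor equalize sample sizes between arms.

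\section{The proposed strategies}

Let $\Lambda=\lceil\log N\rceil$, and let $1/h$ be an integer. Cut $[0,1]^d$ into cubes of side $h$, called \emph{blocks}, and cut each block into $K$ \emph{cells}. For a union $S$ of cells, let $R_i(S,n)$ be the number of rewards of arm $i$ with covariate in $S$ that arrive before round $n$. Let $T_i(S,n)$ be their sum. We consider two estimators.

\textbf{Strategy $\eta_H$ (histogram).} Each block consists of $J$ \emph{groups} of $M$ cells, where $J$ and $M$ are the smallest $d$th powers with $J\ge\Lambda^6$ and $M\ge\Lambda^{22}$. The \emph{bins in use} in round $n$ are the blocks, the groups or the cells, according as $n\equiv0,1,2\pmod 3$. If $S$ is the bin in use that contains $x$, then
\[
\hat f_{i,n}(x)=T_i(S,n)/R_i(S,n).
\]

\textbf{Strategy $\eta_{NW}$ (kernel regression).} The cells of each block are arranged in an $M\times M$ array, where now $M=\Lambda^6$. The bins in use, in every round, are the rows and the columns. If $x$ lies in row $S$ and column $S'$, then
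\[
\hat f_{i,n}(x)=\frac{T_i(S,n)+T_i(S',n)}{R_i(S,n)+R_i(S',n)}.
\]
This is the Nadaraya--Watson estimator that weights $X_j$ by the number of bins it shares with $x$. It is the kernel form of a forest with two partitions (Scornet, 2016).

\subsection{Algorithms}

The following steps are carried out separately in each block.
\begin{enumerate}[Step 1.]
\item \textbf{Initialize.} Pull the arm $I_n\equiv n\pmod\ell$ as long as $n\le2\ell(D+1)$, or some arm has fewer than $\Lambda^2$ observed rewards in some cell of the block. The integer $D$ is specified in Assumption \ref{a:delay}.
\item \textbf{Estimate.} In each later round, compute $\hat f_{i,n}(X_n)$ for every arm.
\item \textbf{Select and pull.} Pull an arm with the largest estimate, breaking ties by index.
\end{enumerate}
With cubic groups and cells, $\eta_H$ is the usual histogram strategy with a longer initialization, $\pi_n=0$, and binwidths cycling through $h$, $h/J^{1/d}$ and $h/(JM)^{1/d}$.

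\section{Regret of the proposed strategies}

\begin{assumption}\label{a:smooth}
Each $f_i$ takes values in $[0,1]$, and $|f_i(x)-f_i(x')|\le L\|x-x'\|_\infty^\beta$ for some $\beta\in(0,1]$.
\end{assumption}

\begin{assumption}\label{a:margin}
For some $\alpha\ge0$, $P_X(0<f^*-f_i\le\delta)\le C_0\delta^\alpha$ for all $i$ and all $\delta>0$.
\end{assumption}

This margin condition is no restriction when $\alpha=0$ and $C_0\ge1$.

\begin{assumption}\label{a:noise}
The error $\epsilon_n$ is drawn independently from a law determined by $(n,X_n,I_n)$. Each such law has mean zero, variance at least $\sigma^2>0$, and $\E|\epsilon|^m\le\frac{m!}2v^2c_0^{m-2}$ for all integers $m\ge2$.
\end{assumption}

The lower bound on the variance is used because the errors do the exploring. The strategies need not know $\sigma$, $v$ or $c_0$.

\begin{assumption}\label{a:delay}
The delays are independent of each other and of all other sources of randomness. For some integer $D\ge0$ and some $p>0$, and for all $n\le N$,
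\[
P(d_n\le D)\ge p,\qquad \E(\tau_n-\tau_{n-1})\le\kappa p .
\]
\end{assumption}

Both $D$ and $p$ may depend on $N$, and $q=pN$ plays the part of $q(N)$ in Arya and Yang (2020b). We assume $q\ge1$. Identically distributed delays with distribution function $F$ satisfy the assumption with $\kappa=2$, $p=F(N)/2$ and $D=\min\{s:F(s)\ge p\}$. No moment condition is needed.

\begin{assumption}\label{a:cells}
Within each block, the $P_X$-probabilities of any two cells differ by at most a factor $b$.
\end{assumption}

If $P_X$ has a density bounded above and away from zero, cells of equal volume will do. For an arbitrary unknown $P_X$, the cells can be cut at sample quantiles without affecting the bounds below (Appendix \ref{app:unknown}). Thus Assumption \ref{a:cells} does not restrict $P_X$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\ell,d,\beta,L,\alpha,C_0,\sigma,v,c_0,\kappa,b$ and any density bounds assumed.

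\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:smooth}--\ref{a:cells} hold, and consider either of the following cases.
\begin{enumerate}[(a)]
\item $P_X$ and $\alpha$ are arbitrary, and $\zeta=\dfrac{\beta(1+\alpha)}{(2+\alpha)\beta+d}$.
\item $P_X$ has a density bounded away from zero, $\alpha\le1$, and $\zeta=\dfrac{\beta(1+\alpha)}{2\beta+d}$.
\end{enumerate}
With $1/h=\lceil q^{\zeta/(\beta+\alpha\beta)}\rceil$, both $\eta_H$ and $\eta_{NW}$ satisfy
\[
\E\,\Reg_N\le CD+C\Lambda^{30+4\alpha}Nq^{-\zeta}.
\]
\end{theorem}

In case (b), $h$ does not depend on $\alpha$. Apart from the logarithmic factor, no strategy does better.

\begin{theorem}\label{t:lower}
Let $\ell=2$, $L\ge1$, $C_0\ge4d$ and $D\le N$, with standard normal errors. Let each delay equal $D$ with probability $p$ and be infinite otherwise. In each of the cases (a) and (b), every strategy has $\E\,\Reg_N\ge c(D+Nq^{-\zeta})$ on some instance satisfying Assumptions \ref{a:smooth} and \ref{a:margin}.
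\end{theorem}

The delay distribution need not be known in advance.

\begin{corollary}\label{c:unknown}
In Theorem \ref{t:main}, let the delays be identically distributed with an unknown distribution function $F$. After a pilot phase that chooses $D$ and $h$, both strategies satisfy
\[
\E\,\Reg_N\le C\Lambda^{30+4\alpha}\min_{s\ge0}\big\{s+N(NF(s))^{-\zeta}\big\},
\]
including the cost of the pilot.
\end{corollary}

Theorem \ref{t:lower} and Corollary \ref{c:unknown} are proved in the Appendix. We now prepare the proof of Theorem \ref{t:main}. Since $\Reg_N\le N$, we may take $N$ large.

Fix a block $Q$ with $P_X(Q)>0$. Let $\mu_i$ be the value of $f_i$ at its center, and label the arms so that $\mu_1=\max_i\mu_i$. Put
\[
\Delta_i=\mu_1-\mu_i,\qquad \omega=h^\beta,\qquad u=pP_X(Q)/K,\qquad n_*=(\Lambda^6u\omega^2)^{-1}.
\]
Then $|f_i-\mu_i|\le L\omega$ on $Q$, and each cell receives rewards at a rate of about $u$ per round. Let $n_0\le N$ be the last round of initialization in $Q$.

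The \emph{intended arm} of a cell $z$ in round $n$ is the arm that would be pulled if $X_n$ fell in $z$. It is determined before $X_n$ is drawn. Let $A_i(z,n)$ count the rounds up to and including $n$ in which this arm is $i$.

\begin{lemma}\label{l:conc}
With probability at least $1-N^{-2}$, the following hold in every block.
\begin{enumerate}[(i)]
\item $n_0\le C(D+1+\Lambda^2/u)$. If $n_0<n\le N$, then $un_0\ge c\Lambda^2$, and for all $i$ and $z$,
\begin{equation}\label{e:count}
R_i(z,n)\ge cuA_i(z,n),\qquad A_i(z,n)\ge cn_0 .
\end{equation}
\item At most $C(us+\Lambda)$ rewards from any one cell arrive in any $s$ consecutive rounds.
\item If $S$ is a bin or a block, any $r$ consecutively observed errors of one arm in $S$ have a sum of absolute value at most $C(\sqrt{\Lambda r}+\Lambda)$.
\end{enumerate}
\end{lemma}

The proof uses standard concentration inequalities and is in Appendix \ref{app:conc}. From now on we work on this event. All counts are at least $\Lambda^2$ after initialization. Hence (iii) gives, for both estimators and all $n>n_0$,
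\begin{equation}\label{e:acc}
|\hat f_{i,n}(z)-\mu_i|\le L\omega+C\sqrt{\Lambda/R_i(S,n)}
\quad\text{whenever $S\supset z$ is in use in round $n$.}
\end{equation}

Define the overestimate $e_n(z)=(\max_i\hat f_{i,n}(z)-\mu_1)_+$. A greedy rule corrects its own overestimates, as the next lemma shows.

\begin{lemma}\label{l:over}
Let a bin $S$ of $k$ cells be in use in every round of a nonempty set $\mathcal T\subset(n_0,N]$. Then
\[
\frac1{k|\mathcal T|}\sum_{n\in\mathcal T}\sum_{z\subset S}e_n(z)\le L\omega+C\sqrt{\frac{\Lambda}{uk|\mathcal T|}}.
\]
\end{lemma}

\begin{proof}
List the pairs $(n,z)$ in order of time. If $(n,z)$ is the $j$th pair with intended arm $i$, then summing \eqref{e:count} over the cells of $S$ gives $R_i(S,n)\ge cuj$. By \eqref{e:acc}, $e_n(z)\le L\omega+C\sqrt{\Lambda/(uj)}$. The sum of $j^{-1/2}$ over all pairs is at most $2\sqrt{\ell k|\mathcal T|}$.
\end{proof}

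The next lemma says that adaptive sampling cannot remove positive errors from all of many bins. Its proof is a discrete analogue of the It\^o--Tanaka formula.

Order the errors by arrival time, with ties broken by index. An error affects nothing before it arrives, so we may draw it on arrival. In this order the errors satisfy Assumption \ref{a:noise} conditionally on the past, including the round, covariate and arm of the arriving reward.

\begin{lemma}\label{l:mass}
Suppose that each error, just before it is drawn, is either ignored or assigned to one of at most $N$ boxes. Let $R_a$ and $U_a$ be the current number and sum of the errors in box $a$, and let $R=\sum_aR_a$. With probability at least $1-N^{-4}$, at all times and for all $\theta\ge\Lambda$,
\[
\sum_a(U_a)_+\ \ge\ \frac{c}{\sqrt{\Lambda\theta}}\sum_a\min(R_a,\theta)-C\big(\sqrt{\Lambda R}+\Lambda\big).
\]
\end{lemma}

\begin{proof}
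It suffices to treat integers $\theta\in[\Lambda,N]$ and take a union bound. We use inequalities \eqref{e:bern} and \eqref{e:squares} of Appendix \ref{app:conc}. By \eqref{e:bern}, we have $|U_a|\le B:=C\sqrt{\Lambda\theta}$ as long as $R_a\le\theta$. Let
\[
H(w)=\begin{cases}w^2/(2B),&|w|\le B,\\ |w|-B/2,&|w|>B.\end{cases}
\]
This function is convex, with $H(w)\le|w|$ and $|H'|\le1$.

Suppose an error $\epsilon$ enters a box whose sum is $w$. Then $H(w+\epsilon)-H(w)\ge H'(w)\epsilon$. If $\epsilon$ is among the first $\theta$ errors in that box, call it early. In that case the increment equals $H'(w)\epsilon+\epsilon^2/(2B)$. Adding all increments,
\[
\sum_a|U_a|\ge\sum H'(w)\epsilon+\frac1{2B}\sum_{\text{early}}\epsilon^2 .
\]
By \eqref{e:bern}, both $\sum H'(w)\epsilon$ and $\sum_aU_a$ are at least $-C(\sqrt{\Lambda R}+\Lambda)$. By \eqref{e:squares}, the early squares add up to at least $\frac{\sigma^2}2\sum_a\min(R_a,\theta)-C\Lambda$. Now use $w_+=(|w|+w)/2$.
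\end{proof}

We apply Lemma \ref{l:mass} to a fixed list of fewer than $N^2$ assignment rules, described in Sections \ref{s:hist} and \ref{s:kernel}. Let $\mathcal E$ be the event on which all these applications and Lemma \ref{l:conc} hold. Then $P(\mathcal E)\ge1-2N^{-2}$. The main step is that the best arm keeps receiving data.

\begin{proposition}\label{p:alive}
On $\mathcal E$, let $n_0<n\le\min(N,n_*)$. Under $\eta_H$, $R_1(Q,n)\ge cun$. Under $\eta_{NW}$, some row $S$ has $R_1(S,n)\ge cun$.
\end{proposition}

We first deduce the theorem, and then prove the proposition for each estimator.

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{The largest estimate is never much too small.} We claim that on $\mathcal E$, for all $n>n_0$ and all cells $z\subset Q$,
\begin{equation}\label{e:opt}
\max_i\hat f_{i,n}(z)\ge\mu_1-C\omega-C\sqrt{\Lambda/(um)},\qquad m=\min(n,n_*).
\end{equation}
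If $m\le4n_0$, this follows from \eqref{e:count} and \eqref{e:acc} for arm 1. Otherwise let $t=\lfloor m/2\rfloor>n_0$. Let $S$ be the block or row given by Proposition \ref{p:alive} in round $t$. Under $\eta_H$ put $z'=z$. Under $\eta_{NW}$ let $z'$ be the cell of $S$ in the column of $z$.

The bin $S$ is in use in at least $\lfloor t/3\rfloor$ rounds of $(t,2t]$. Some arm $i$ is intended at $z'$ in at least $ct$ of them. In the last such round, arm $i$ has at least $cut$ rewards in $z'$, arm 1 has at least $cut$ rewards in $S$, and the estimate of arm $i$ at $z'$ is at least that of arm 1. By \eqref{e:acc},
\[
\Delta_i\le2L\omega+C\sqrt{\Lambda/(ut)}.
\]
In round $n\ge2t$, some bin in use contains both $z$ and $z'$. Applying \eqref{e:acc} to arm $i$ in that bin proves \eqref{e:opt}.

\emph{Inferior arms are rarely intended.} Let $\gamma=\Lambda^4\omega$, and suppose that arm $i$ is intended at $z$ in a round $n>n_0$. Since $A_i(z,n)\le n$ and $\sqrt{\Lambda/(un_*)}=\Lambda^{7/2}\omega$, inequalities \eqref{e:count}--\eqref{e:opt} give
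\[
\Delta_i\le C\Lambda^{7/2}\omega+C\sqrt{\Lambda/(uA_i(z,n))}.
\]
Therefore
\begin{equation}\label{e:pulls}
A_i(z,n)\le C\Lambda/(u\Delta_i^2)\qquad\text{if }\Delta_i\ge\gamma .
\end{equation}

\emph{Summing over blocks.} The expected regret is the expectation of
\[
\sum_{z,i}A_i(z,N)\int_z(f^*-f_i)\,dP_X .
\]
The complement of $\mathcal E$ contributes at most $2/N$. On $\mathcal E$, initialization contributes at most
\[
\sum_QP_X(Q)n_0(Q)\le C(D+1+\Lambda^2Kh^{-d}/p).
\]
If $\Delta_i<\gamma$, then $f^*-f_i\le2\gamma$ on $Q$. By Assumption \ref{a:margin}, all such pairs $(Q,i)$ together contribute at most $CN\gamma^{1+\alpha}$. If $\Delta_i\ge\gamma$, then $0<f^*-f_i\le2\Delta_i$ on $Q$. By \eqref{e:pulls}, such a pair contributes at most $C\Lambda K/(p\Delta_i)$ after initialization. Hence
\begin{equation}\label{e:general}
\E\,\Reg_N\le C\big\{D+1+N\gamma^{1+\alpha}+\Lambda^2Kh^{-d}p^{-1}\omega^{-1}\big\}.
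\end{equation}

In case (b), $P_X(Q)\ge ch^d$. For $\delta\ge\gamma$, Assumption \ref{a:margin} then leaves at most $C\delta^\alpha h^{-d}$ pairs with $\Delta_i\in[\delta,2\delta)$. Summing over the at most $C\Lambda$ dyadic ranges replaces $\omega^{-1}$ in \eqref{e:general} by $\omega^{\alpha-1}$. In both cases, the choice of $h$ and the bound $K\le C\Lambda^{28}$ finish the proof.
\end{proof}

\subsection{Histogram method}\label{s:hist}

\begin{proof}[Proof of Proposition \ref{p:alive} for $\eta_H$]
All errors in this proof belong to arm 1. Our list of applications of Lemma \ref{l:mass} contains, for every group, the rule whose boxes are the cells of that group. It also contains the rules in the next paragraph.

\emph{A group whose error sum rises on time.} Let $y\in[\Lambda,N]$ be a power of two. Call a group \emph{slow at level $y$} if it collects $\Lambda^4y^2$ errors without their running sum reaching $y$. Apply Lemma \ref{l:mass} with the groups of $Q$ as boxes and $\theta=\Lambda^4y^2$. Close a box once its sum reaches $y$ or its count reaches $\theta$. Single errors are at most $C\Lambda$, so every box has sum at most $Cy$. If $J_y$ groups are slow, the lemma gives
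\[
cJ_y\Lambda^{3/2}y\le CJy+C\Lambda^{5/2}\sqrt J\,y .
\]
Since $J\ge\Lambda^6$, we get $J_y\le CJ\Lambda^{-3/2}$. There are at most $2\Lambda$ levels, so some group $G$ is slow at none of them. Fix such a group.

Put $\theta_y=\Lambda^{11}y^2/M$. Say that $G$ is \emph{$y$-spread} in round $n$ if
\[
\sum_{z\subset G}\min\{R_1(z,n),\theta_y\}\ge y^2/\Lambda^2 .
\]
Once true, this remains true. By \eqref{e:count}, every cell has $R_1(z,n_0+1)\ge c_1un_0$ for a constant $c_1$. Let $y_0$ be the largest power of two with $y_0^2\le c_1\Lambda^2Mun_0$. Then $y_0\ge\Lambda^2$ and $\theta_{y_0}\ge\max(\Lambda^2,c_1un_0)$. In particular, $G$ is $y_0$-spread in round $n_0+1$.

Now suppose that $G$ is $y$-spread in a round $n>n_0$, where $y\ge y_0$ is a power of two. Put $s=\lceil\Lambda^4y^2/u\rceil$ and assume $n+2s\le\min(N,n_*)$. Since $s\le n_*$,
\begin{equation}\label{e:bias}
\omega\le\Lambda^{-5}/y .
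\end{equation}
We will show that
\begin{equation}\label{e:step}
R_1(G,n+s)\ge4\Lambda^4y^2,\quad\text{and $G$ is $2y$-spread in round }n+2s.
\end{equation}

\emph{The smallest binwidth raises the count.} Suppose the first claim fails. Let $U_z(n')$ be the sum of the errors in cell $z$ that arrive before round $n'$. For every $n'\in(n,n+s]$, Lemma \ref{l:mass} with $\theta=\theta_y$ gives
\[
\sum_{z\subset G}U_z(n')_+\ge c\sqrt M\Lambda^{-8}y-C\Lambda^{5/2}y\ge c\Lambda^3y .
\]
When the cells are in use, $\hat f_{1,n'}(z)\ge\mu_1-L\omega+U_z(n')/R_1(z,n')$. Therefore
\[
U_z(n')_+\le R_1(z,n+s)\{e_{n'}(z)+L\omega\}.
\]
Sum over $z\subset G$, average over these rounds, and apply Lemma \ref{l:over} to each cell. Using \eqref{e:bias},
\[
c\Lambda^3y\le4\Lambda^4y^2\Big\{2L\omega+C\sqrt{\Lambda/(us)}\Big\}\le C\Lambda^{5/2}y .
\]
This is impossible for large $N$.

\emph{The middle binwidth spreads the pulls.} Since $G$ is not slow at level $2y$, its error sum first reaches $2y$ at some count $r\le4\Lambda^4y^2$. The $r$th reward arrives in a round $t<n+s$. Also $t>n_0$. Indeed, at most $CMun_0\le Cy_0^2/\Lambda^2$ rewards arrive in $G$ during initialization, so by Lemma \ref{l:conc}(iii) their running error sum stays below $y_0$.

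Let $s'=\lceil\Lambda^{10}y^2/(uM)\rceil$, so that $n_0\le s'\le s$. Suppose that fewer than $4y^2/\Lambda^2$ rewards of arm 1 arrive in $G$ during rounds $t,\dots,t+s'-1$. Then throughout $(t,t+s']$ the count is at most $5\Lambda^4y^2$, and the error sum is at least $2y-C(y/\sqrt\Lambda+\Lambda)\ge y$. Whenever the groups are in use in this period, every cell of $G$ thus has overestimate at least $(5\Lambda^4y)^{-1}-L\omega$. Lemma \ref{l:over} and \eqref{e:bias} give
\[
\frac1{5\Lambda^4y}\le2L\omega+C\sqrt{\frac\Lambda{uMs'}}\le\frac C{\Lambda^{9/2}y},
\]
which is again impossible. So at least $(2y)^2/\Lambda^2$ rewards arrive. By Lemma \ref{l:conc}(ii), each cell receives at most $C(us'+\Lambda)\le\theta_{2y}$ of them. This proves \eqref{e:step}.

\emph{Iteration.} Put $s_k=\lceil\Lambda^44^ky_0^2/u\rceil$, $m_0=n_0+1$ and $m_{k+1}=m_k+2s_k$. Then $m_{k+2}\le Cs_k$. If $m_{k+1}\le n<m_{k+2}$ and $n\le\min(N,n_*)$, repeated use of \eqref{e:step} gives $R_1(Q,n)\ge us_k\ge cun$. If $n_0<n<m_1$, then \eqref{e:count} gives
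\[
un\le C\Lambda^6Mun_0\le CJMun_0\le CR_1(Q,n).\qedhere
\]
\end{proof}

\subsection{Kernel regression}\label{s:kernel}

Here the crossing of rows and columns does the spreading. A small share of a block's data cannot be concentrated on very few rows and very few columns at once.

\begin{proof}[Proof of Proposition \ref{p:alive} for $\eta_{NW}$]
We apply Lemma \ref{l:mass} to the errors of arm 1 twice, with the rows and then the columns as boxes.

By \eqref{e:count}, $R_1(Q,t)\ge Mut$ at $t=n_0+1$. We show that this inequality passes from $t$ to $2t$ whenever $2t\le\min(N,n_*)$. It then follows that $R_1(Q,n)\ge Mun/2$ in the whole range, so one of the $M$ rows has count at least $un/2$.

Put $g=ut\ge c\Lambda^2$, and suppose that $R_1(Q,t)\ge Mg$ but $R_1(Q,2t)<2Mg$. Fix $n\in(t,2t]$. Let $R_a,U_a$ be the count and error sum of arm 1 in row $a$ at that time, and let $R'_j,U'_j$ be those in column $j$.

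By Lemma \ref{l:conc}(ii), each cell holds at most $C_1g$ rewards for a constant $C_1$. Let $\theta=\sqrt{8C_1M}\,g$. At most $2Mg/\theta$ rows have count above $\theta$, and the same is true of the columns. The cells where these rows and columns meet hold at most $(2Mg/\theta)^2C_1g=Mg/2$ rewards. Hence
\[
\sum_a\min(R_a,\theta)+\sum_j\min(R'_j,\theta)\ge Mg/2 .
\]
Since $M=\Lambda^6$, Lemma \ref{l:mass} gives
\[
\sum_a(U_a)_++\sum_j(U'_j)_+\ge\sqrt{Mg}\,\big(cM^{1/4}\Lambda^{-1/2}-C\Lambda^{1/2}\big)\ge c\Lambda\sqrt{Mg}.
\]
The total $U=\sum_aU_a=\sum_jU'_j$ satisfies $|U|\le C\sqrt{\Lambda Mg}$. By convexity,
\[
\frac1M\sum_{a,j}(U_a+U'_j)_+\ge\sum_a(U_a+U/M)_+\ge\sum_a(U_a)_+-|U|,
\]
and likewise for the columns. Thus, for every $n\in(t,2t]$,
\begin{equation}\label{e:cross}
\sum_{a,j}(U_a+U'_j)_+\ge c\Lambda M\sqrt{Mg}.
\end{equation}

On the other hand, for the cell $z_{aj}$ in row $a$ and column $j$, the form of the estimator gives
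\[
(U_a+U'_j)_+\le(R_a+R'_j)\{e_n(z_{aj})+L\omega\}.
\]
Replace the counts by their values in round $2t$, sum over cells, and average over $n\in(t,2t]$. Apply Lemma \ref{l:over} to row $a$ for the terms with $R_a$, and to column $j$ for those with $R'_j$. Since $t\le n_*$ implies $\omega\le(Mg)^{-1/2}$, the average of the left side of \eqref{e:cross} is at most
\[
4M^2g\Big\{2L\omega+C\sqrt{\Lambda/(Mg)}\Big\}\le C\sqrt\Lambda\,M\sqrt{Mg}.
\]
This contradicts \eqref{e:cross} for large $N$.
\end{proof}

\subsection{Updating the binwidth versus updating the exploration probability}

Consider a strategy that uses one histogram of fixed binwidth $h$ and is greedy except in certain \emph{forced} rounds. The forced rounds and their arms may depend on the covariates seen so far, on past arrival times and on independent coins, but not on reward values. For two arms this includes $\eta_1$ and $\eta_2$ with any sequence $\pi_n\le1/2$. Exploring with probability $\pi$ is the same as forcing a uniformly chosen arm with probability $2\pi$. It also includes rules that advance $\{\pi_n\}$ locally, according to where rewards have arrived.

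\begin{theorem}\label{t:fixed}
Let $\ell=2$, $L\ge1$ and $P_X$ be uniform, with standard normal errors. Let each delay be zero with probability $p$ and infinite otherwise. For every $h$ and every rule for forcing, some instance satisfying Assumption \ref{a:smooth} has
\[
\E\,\Reg_N\ge cNq^{-\beta/(3\beta+d)}.
\]
Moreover, if $B$ is the expected number of forced rounds, some such instance has
\begin{equation}\label{e:forced}
\E\,\Reg_N\ge cN(1+pBh^d)^{-1/2}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:fixed}. In the same problem, Theorem \ref{t:main} with $\alpha=0$ gives $Nq^{-\beta/(2\beta+d)}$ up to logarithms. So cycling the binwidth beats every exploration rule in this class by a power of $q$.

The initialization does not account for the gain. In this problem Step 1 forces $B\le C\Lambda^{30}h^{-d}/p$ rounds on average, by Lemma \ref{l:conc}. Suppose we keep Step 1 but use only one of the three cubic histograms of $\eta_H$. Then \eqref{e:forced} gives a worst-case regret of at least $cN/\Lambda^{15}$.

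\section{Conclusion}

Plug-in allocation with histograms can attain the minimax regret under delayed rewards, up to logarithmic factors. With a fixed binwidth, neither way of updating the exploration probability achieves this. With a cycling binwidth, or with two crossing partitions, no exploration probability is needed.

The results concern rates. We have not optimized the powers of $\log N$, and the numbers of cells used in the proofs are far too large for practice. We also take the horizon and $\beta$ as known, and $\alpha$ as well in case (a). It remains open whether a bounded number of cells per block suffices, and whether greedy allocation can be optimal with a standard isotropic kernel of fixed bandwidth. Smoothness above one, and $\alpha>1$ in case (b), are further questions.

\section*{References}
{\small
Arya, S. and Yang, Y. (2020a). Randomized allocation with nonparametric estimation for contextual multi-armed bandits with delayed rewards. arXiv:1902.00819.

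Arya, S. and Yang, Y. (2020b). To update or not to update? Delayed nonparametric bandits with randomized allocation. arXiv:2005.13078.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35.

Baransi, A., Maillard, O.-A. and Mannor, S. (2014). Sub-sampling for multi-armed bandits. \emph{ECML PKDD}.

Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. \emph{Management Science} 67.

Bayati, M., Hamidi, N., Johari, R. and Khosravi, K. (2020). The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

Jiang, R. and Ma, C. (2024). Batched nonparametric contextual bandits. arXiv:2402.17732.

Joulani, P., Gy\"orgy, A. and Szepesv\'ari, C. (2013). Online learning under delayed feedback. \emph{ICML}.

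Kannan, S., Morgenstern, J., Roth, A., Waggoner, B. and Wu, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. arXiv:1801.03423.

Lancewicki, T., Segal, S., Koren, T. and Mansour, Y. (2021). Stochastic multi-armed bandits with unrestricted delay distributions. \emph{ICML}.

Li, T., de Queiroz Casanova, T., Schwartz, E. M., Kostyuk, V., Kong, D. and Williams, J. J. (2026). RIE-Greedy: Regularization-induced exploration for contextual bandits. arXiv:2603.11276.

Lu, X. and Van Roy, B. (2017). Ensemble sampling. \emph{NeurIPS}.

Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. \emph{Annals of Statistics} 41.

Qian, W. and Yang, Y. (2016a). Kernel estimation and model combination in a bandit problem with covariates. \emph{Journal of Machine Learning Research} 17.

Qian, W. and Yang, Y. (2016b). Randomized allocation with arm elimination in a bandit problem with covariates. \emph{Electronic Journal of Statistics} 10.

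Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. arXiv:1003.1630.

Scornet, E. (2016). Random forests and kernel methods. \emph{IEEE Transactions on Information Theory} 62.

Slivkins, A., Xu, Y. and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.

Yang, Y. and Zhu, D. (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. \emph{Annals of Statistics} 30.
\par}

\appendix
\section{Appendix}

\subsection{Concentration inequalities and proof of Lemma \ref{l:conc}}\label{app:conc}

For any fixed power of $N^{-1}$, the constants can be chosen so that each inequality below fails with at most that probability. As $h^{-d}\le CN$, all our union bounds have polynomially many terms.

Let $\xi_1,\xi_2,\dots$ be a subsequence of the errors, each selected before it is drawn. If it stops, extend it by independent errors satisfying Assumption \ref{a:noise}. The moment condition gives
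\[
\E(e^{s\xi_j}\mid\text{past})\le\exp\{s^2v^2/(2-2c_0|s|)\},\qquad |s|<1/c_0 .
\]
For predictable weights $|a_j|\le1$, the exponential Markov inequality therefore yields
\begin{equation}\label{e:bern}
\Big|\sum_{j\le r}a_j\xi_j\Big|\le C(\sqrt{\Lambda r}+\Lambda),\qquad r\le N.
\end{equation}
Applied from every starting index, this proves (iii). The fourth moments are bounded, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. So for a small constant $s>0$, the process $\exp\{-s\sum_{j\le r}(\xi_j^2-\sigma^2/2)\}$ is a supermartingale. Hence
\begin{equation}\label{e:squares}
\sum_{j\le r}\xi_j^2\ge\sigma^2r/2-C\Lambda,\qquad r\le N.
\end{equation}

The count in (ii) is a sum of independent Bernoulli variables. Its mean is at most $P_X(z)\kappa ps\le Cus$, so Chernoff's inequality proves (ii).

For (i), let $W_j$ indicate that $X_j\in z$, $I_j=i$ and $d_j\le D$. Its conditional mean $w_j$ given the past is at least $cu$ whenever $i$ is intended at $z$. The process $\exp\sum_j\{(1-e^{-1})w_j-W_j\}$ is a supermartingale, so
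\[
R_i(z,n)\ge cuA_i(z,n-D-1)-C\Lambda .
\]
During initialization $A_i(z,n)\ge\lfloor n/\ell\rfloor$, which gives the upper bound on $n_0$.

Now let $n>n_0$. Then $A_i(z,n)\ge\lfloor n_0/\ell\rfloor\ge2(D+1)$, so $A_i(z,n-D-1)\ge A_i(z,n)/2$. Since $R_i(z,n)\ge\Lambda^2$, the term $C\Lambda$ can be absorbed, and \eqref{e:count} follows. Finally, (ii) gives $\Lambda^2\le C(un_0+\Lambda)$, so $un_0\ge c\Lambda^2$. \qed

\subsection{Proof of Theorem \ref{t:lower}}

No reward is available in the first $D$ rounds. One of the two instances $(f_1,f_2)\equiv(1,0)$ and $(0,1)$ therefore has regret at least $D/2$.

For the other term we use the hypercube construction of Audibert and Tsybakov (2007) and Rigollet and Zeevi (2010). Take $h$ as in Theorem \ref{t:main}, block centers $x_1,\dots,x_m$, and independent uniform signs $s_k$. Put
\[
f_2=\tfrac12,\qquad f_1(x)=\tfrac12+h^\beta\sum_{k\le m}s_k\big(\tfrac12-\|x-x_k\|_\infty/h\big)_+ .
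\]
These functions satisfy Assumption \ref{a:smooth}. Write $\Delta=h^\beta/2$.

In case (a), take $m=h^{-d}$. Give mass $\Delta^\alpha h^d$ to each center and the remaining mass to the origin. The only positive gap is $\Delta$, and it has probability $\Delta^\alpha$, so Assumption \ref{a:margin} holds.

In case (b), take $P_X$ uniform and $m=\lceil h^{\alpha\beta-d}\rceil$. A gap in $(0,\delta]$ has probability at most $2h^{\alpha\beta}\min(1,2d\delta/h^\beta)\le4d\delta^\alpha$.

In both cases, flipping one sign changes the law of the observations by a Kullback--Leibler divergence of at most $2\Delta^2qw\le1/2$, where $w$ is the probability of the corresponding bump. By Pinsker's inequality, the total variation distance is at most $1/2$. Averaged over signs, the inferior arm is thus pulled with probability at least $1/4$ at every point of every bump, in every round. The average regret is at least $\frac N4\int|f_1-f_2|\,dP_X\ge cNh^{\beta(1+\alpha)}\ge cNq^{-\zeta}$. \qed

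\subsection{Proof of Theorem \ref{t:fixed}}\label{app:fixed}

Let $N\rho$ be the worst-case expected regret, and put $k=1+\lceil4pBh^d\rceil$. We first prove $\rho\ge c/\sqrt k$, which is \eqref{e:forced}.

\emph{One arm gets stuck.} The expected number of observed forced rewards is $pB$. So in at least half of the bins, there are at most $k$ of them with probability at least $1/2$. Fix such a bin. Condition on covariates, delays and coins for which this event occurs, and let $f_1=f_2=1/2$.

Generate the errors of arm $i$ in this bin as the steps of a Gaussian random walk $S^i_r$. Doob's inequality for the reverse martingale $S^i_r/r$ shows that, with probability at least $1/2$, both walks satisfy $|S^i_r|/r\le2/\sqrt k$ for all $r\ge k$. Hence, with probability at least $1/2$, one of two things happens. Either some arm ends with fewer than $k$ rewards, or the arm $i$ that reaches $k$ rewards second and the other arm $j$ satisfy
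\[
S^i_k\le2\sqrt k,\qquad S^j_r/r\ge-2/\sqrt k\quad\text{for all }r\ge k .
\]
For a given $i$, the latter event is determined by walk $j$ and the first $k$ steps of walk $i$. Independently of it, with probability at least $c$, we have $S^i_r-S^i_k<-8\sqrt k$ for all $r\in[2k,3k]$. Then arm $i$ is never the greedy choice while its count lies in $[2k,3k]$. At most $k$ rewards are forced, so its count never exceeds $3k$.

It follows that there is an arm $i$ whose probability of ending with at most $3k$ rewards in a bin, averaged over bins, is at least $c$.

\emph{The stuck arm may be the better one.} Raise $f_i$ to $1/2+\Delta$, where $\Delta=c_2/\sqrt k$ and $c_2\le1/2$. In each bin the event just described depends on the rewards of arm $i$ only through the first $3k$ of them. By the Cauchy--Schwarz inequality, its new probability is at least $e^{-3k\Delta^2}$ times the square of the old one. Its average over bins is thus at least a constant $c_3$ that does not depend on $c_2$.

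The number of observed rewards in a bin is binomial with mean $qh^d$. If $qh^d\ge C_2k$ for a large constant $C_2$, it exceeds $qh^d/2+3k$ with probability at least $1-c_3/2$. The expected number of observed inferior rewards is then at least $c_3q/4$. Each pull is observed independently with probability $p$, so the regret is at least $c_3N\Delta/4$.

If $qh^d<C_2k$, compare instead $f_1=1/2\pm\Delta$, with $f_2=1/2$. The two laws of the information used in one bin have divergence at most $2\Delta^2qh^d$, which is at most $1/2$ for small $c_2$. One of the two instances then has regret at least $N\Delta/4$. This proves $\rho\ge c/\sqrt k$.

\emph{The costs of forcing and of bias.} We may assume $\rho\le1/16$. Averaging over the instances $(1,0)$ and $(0,1)$ gives $B\le2N\rho$.

Next take $f_2=1/2$ and $f_1(x)=1/2+h^\beta\psi(x^{(1)}/h)$. Here $x^{(1)}$ is the first coordinate, and $\psi$ is a triangular wave of period one and range $[-1/4,1/4]$. Any choice that is constant on bins loses $h^\beta/16$ per round in expectation. A forced round saves at most $h^\beta/4$. Thus $\rho\ge h^\beta(1/16-\rho/2)\ge h^\beta/32$.

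These two bounds give $k\le2+Cq\rho^{1+d/\beta}$. Together with $\rho^2k\ge c$ and $q\ge1$, this yields $\rho\ge cq^{-\beta/(3\beta+d)}$. \qed

\subsection{Unknown covariate and delay distributions}\label{app:unknown}

\emph{Cells for an arbitrary $P_X$.} We use the standard devices of statistically equivalent blocks and randomized tie-breaking (Devroye et al., 1996). Order covariates lexicographically, breaking ties by an independent uniform variable attached to each covariate. These variables matter only if $P_X$ has atoms.

In each block, pull any arm for the first $K\Lambda^2$ covariates and ignore their rewards. Then cut the block into $K$ cells at every $\Lambda^2$th order statistic. By Chernoff's inequality, every cell has conditional probability between $1/(2K)$ and $2/K$, except with probability $2Ke^{-c\Lambda^2}$. Start Step 1 in that block at this moment, counting its rounds afresh.

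The analysis of a block applies conditionally on the history up to its starting time, with $b=4$. The extra regret is at most $K\Lambda^2h^{-d}$, which is already covered by \eqref{e:general} in both cases.

\begin{proof}[Proof of Corollary \ref{c:unknown}]
Let $\Phi\ge1$ be the minimum in the statement. We may assume $\Phi\le N/2$. For powers of two $D\le N$, define $p_D$ by $N(Np_D)^{-\zeta}=D$. Since $\zeta<1$, we have $Dp_D\ge1$.

The pilot tries $D=1,2,4,\dots$ in turn. It plays any arms for $(\Lambda^2+1)D$ rounds, and counts how many of the first $\Lambda^2D$ of these have delay at most $D$. It stops if the count is at least $\Lambda^2Dp_D/2$. By Chernoff's inequality, except with probability $C\Lambda e^{-c\Lambda^2}$, it stops no later than the first $D$ with $F(D)\ge p_D$, and only at a value with $F(D)\ge p_D/4$.

Every $D\ge\Phi$ satisfies $F(D)\ge p_D$, by the monotonicity of $F$. So the selected value is at most $2\Phi$, and the pilot costs at most $C\Lambda^2\Phi$.

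Now start the strategy with this $D$, choose $h$ for $q=Np_D$, and ignore rewards delayed by more than $D$. Assumption \ref{a:delay} then holds with $p=F(D)\ge p_D/4$ and $\kappa=1$. The bound \eqref{e:general}, in either case, decreases in $p$. It gives a regret of at most $C\Lambda^{30+4\alpha}D\le C\Lambda^{30+4\alpha}\Phi$.
\end{proof}

\end{document}
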